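# Long Campaigns on Deep Axes: When Command Structure and Reinforcement Affect the Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which features of the military campaign game of McCarthy, Dahan, and White decide a long conflict. We divide each objective into $n$ consecutive objectives, let $n$ grow, and let the horizon grow faster than $n$. Reinforce success probabilities are bounded away from one, and the attack probabilities, initial positions, and horizon are generic. When axes do not support one another, we determine the limit value on subexponential and exponential horizons. It is given by a log-odds potential computed axis by axis, and depends on neither the command structure nor reinforcement. A single policy attains it: attack where the opponent last attacked, and occasionally elsewhere. When axes support one another and the horizon is subexponential, we bound the limit between the losses of two explicit stalemates and show that both bounds are attained. With positive losses, command structure and reinforcement are then irrelevant exactly when two closure operations commute at the initial position. When they do not commute, merging two commands on both sides can turn total defeat into total victory.

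## 1. Introduction

### 1.1. Motivation

McCarthy, Dahan, and White (2024) model a military campaign as a zero-sum stochastic game. Two forces contest objectives arranged along axes. Each commander oversees several axes but gives only one order per stage, either to attack or to reinforce. Holding objectives on one axis may support operations on another.

The authors compute equilibria for campaigns with up to 22 objectives. These equilibria are randomized, correlate the orders of different commanders, and react sharply to investments. The computations do not reveal which of these effects determine where the fronts end up. They also cannot be carried far, because the state space grows exponentially with the number of axes.

Some effects should only change the pace of a campaign, while others should change its result. A commander responsible for many axes must neglect most of them at every stage, and a reinforced defender can repel almost every attack. It is not evident which kind of effect either of these is. This leads to our research question: *Who wins a long campaign, and when does the answer depend on the command structure or on reinforcement?*

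### 1.2. Contributions

We introduce the *echo policy*, in which each commander usually attacks on the axis that the opposing commander attacked last. It never reinforces and needs no communication between commanders. In any finite campaign with attack probabilities bounded away from zero and one, and reinforcement bounded away from one, we bound the distribution of every front under this policy (Theorem 1). The number of axes per commander and the strength of reinforcement enter only through a prefactor.

We then study deep campaigns, in which each objective becomes $n$ objectives and the horizon is much longer than $n$. Without support between axes, and under genericity conditions, we find the limit value and a convergence rate (Theorem 2). The limit depends on the horizon only through its exponential growth rate, and not at all on the command structure or reinforcement.

With support and a subexponential horizon, we give the best bounds on the limit value that hold for all command structures and reinforce success probabilities, from generic initial positions (Theorem 3). If the campaign has a single stalemate, the limit is determined on exponential horizons too. Counterexample 1 shows that with several stalemates the command structure alone can decide the winner.

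Section 2 reviews earlier work and Section 3 describes the model. Section 4 states the results, which Section 5 illustrates. Section 6 concludes, and Appendix A contains the proofs.

## 2. Literature Review

The closest work is that of McCarthy et al. (2024). They prove that the value is isotone, identify the achievable states, and show that the stage games of a single-axis campaign have pure equilibria. They fix the command structure and do not study limits. Colonel Blotto games (see Paarporn and Marden 2026) and multi-battlefield attrition models (Slavík and Švígler 2026) concern the division of forces among battlefields, rather than the repeated choice of a front to move.

One axis resembles the tug-of-war contests of Harris and Vickers (1987), Peres et al. (2009), and Hammond (2022), each of which has a single moving position. Several axes under one commander resemble a sum of games. Replying in the component where the opponent has just played is due to Milnor (1953), and was refined by Hanner (1959) for finite games with alternating moves. The echo policy adapts this idea. In a campaign, however, moves are simultaneous and random, replies can be blocked, and the opponent can stall indefinitely on an axis he likes.

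Our other tools are also classical. The potential, and the valleys that trap a walk for exponentially long times, come from random walks in random environments (Sinai 1982, Neveu and Pitman 1989). Drift arguments for a server shared among queues appear in Tassiulas and Ephremides (1992), and our closures are monotone fixed-point iterations in the manner of Tarski (1955). We know of no earlier determination of limit values for the campaign game.

## 3. Problem Description

### 3.1. Campaign Model

The objectives are partitioned into a set $\mathcal X$ of *axes*. An axis is a sequence $(o_1,\dots,o_N)$, which Player 1 enters at $o_1$ and Player 2 enters at $o_N$. A *command structure* is a partition of $\mathcal X$ into *commands*, common to both players. Each player has one commander per command.

### 3.2. Stochastic Game Formulation

**States and actions.** A state $s\in\{1,2\}^{\mathcal O}$ records who controls each objective in the set $\mathcal O$. A player can reach an objective if he controls all objectives between it and his end of the axis. At each stage, every commander may attack one reachable enemy objective in his command, reinforce one reachable friendly objective, or do nothing. Orders are simultaneous.

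**Transitions.** An attack by Player $i$ on $o$ succeeds with the base probability $\alpha^i_{o,s}$. If the opponent reinforces $o$, it succeeds with probability $\alpha^i_{o,s}(1-\rho^{-i}_{o,s})$. Battles are independent.

**Depth.** As in McCarthy et al. (2024, Proposition 1), every axis starts and remains in one of the patterns
$$1^h\,2^{N-h}\qquad\text{or}\qquad 1^{h-1}\,2\,1\,2^{N-h-1}.$$
The second is a *split front*. In both, Player 1 controls $h$ objectives. We call $h=h_x(s)$ the *depth* of axis $x$.

Player 1 has exactly one objective to attack if $h<N$, and Player 2 has exactly one if $h>0$. These *targets* belong to $\{o_h,o_{h+1}\}$. The next depth is $h+\xi^1-\xi^2$, where $\xi^i$ indicates a successful attack by Player $i$ on the axis.

**Value.** The stage loss is $L(s)=\sum_{o:s_o=2}\ell_o$, with $\ell_o\ge0$. Player 1 minimizes the expected $\gamma$-discounted loss and Player 2 maximizes it. The game has a value $V^*$, which stationary policies guarantee even against history-dependent strategies (Shapley 1953). Hence a guarantee by a history-dependent strategy also bounds $V^*$.

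Given strategies for both players, we write
$$\mu(E)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t\in E).$$
Then $(1-\gamma)$ times the expected discounted loss is $\mathbb E_\mu[L]$.

### 3.3. Deep Campaigns

We fix a campaign as a *template* and call its objectives *sectors*. Axis $x$ has sectors $(x,1),\dots,(x,|x|)$, with losses $\ell_{x,j}$. A vector $z\in\prod_x\{0,\dots,|x|\}$ gives the number of sectors that Player 1 holds on each axis, and its loss is $L(z)=\sum_x\sum_{j>z_x}\ell_{x,j}$. The base attack probabilities are $\alpha^i_{x,j}(z)$.

**Assumption 1.** *Each $\alpha^i_{x,j}(z)$ lies in $(0,1)$ and does not depend on $z_x$. The function $\alpha^1_{x,j}$ is nondecreasing, $\alpha^2_{x,j}$ is nonincreasing, and $\alpha^1_{x,j}(z)\ne\alpha^2_{x,j}(z)$ for all $z$.*

The monotonicity is that of the original model. We say that a player *dominates* sector $(x,j)$ at $z$ if his base attack probability is the larger one. The template is *unsupported* if the probabilities do not depend on $z$.

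For odd $n$, the campaign $\Gamma_n$ replaces each sector by $n$ consecutive objectives. Each has loss $\ell_{x,j}/n$ and base attack probabilities $\alpha^i_{x,j}([h(s)/n])$, where $[\cdot]$ rounds each coordinate to the nearest integer. Thus a sector supports whoever holds most of it. The command structure is arbitrary.

**Assumption 2.** *The reinforce success probabilities of $\Gamma_n$ are at most a constant $\bar\rho<1$. They may otherwise depend on the objective, the state, and $n$.*

**Assumption 3.** *The discount factors satisfy $n(1-\gamma_n)\to0$, and the horizon exponent*
$$\theta=\lim_{n\to\infty}\frac1n\log\frac1{1-\gamma_n}\in[0,\infty]$$
*exists.*

The case $\theta=0$ covers every superlinear polynomial horizon. For initial states $s_n$ with $h(s_n)/n\to u$, we study the normalized value
$$\bar V_n=(1-\gamma_n)V_n^*(s_n).$$

## 4. Solution Methodology

### 4.1. The Echo Policy

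Fix $\delta\in(0,1)$. In the **echo policy**, each commander remembers the axis in his command on which the opponent attacked most recently, successfully or not. The initial memory is arbitrary. At each stage he selects the remembered axis with probability $1-\delta$, and a uniformly random axis of his command with probability $\delta$. He attacks on the selected axis if he has a target there.

Consider an axis with $N$ objectives in any finite campaign. We call numbers $a_j,b_j\in(0,1)$, $1\le j\le N$, *valid* at a state of depth $h$ if:

- for $h<N$, Player 1's base probability on his target is at least $a_{h+1}$;
- for $h>0$, Player 2's base probability on his target is at most $b_h$, and also at most $b_{h+1}$ if $h<N$.

Define
$$p_j=(1-\delta)a_j,\qquad W(h)=\prod_{j=1}^h\frac{p_j(1-b_j)}{(1-p_j)\,b_j}.$$

**Theorem 1.** *Let the axis belong to a command with $m$ axes and have initial depth $h_0$. Suppose that $(a,b)$ is valid at every achievable state, and that Player 2's reinforce success probabilities are at most $\bar\rho<1$. Put $\eta=\delta(1-\bar\rho)/m$. If Player 1 uses the echo policy, then for every strategy of Player 2 and all $0\le w<k\le N$,*
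$$\mu(h=w)\le\frac{W(w)}{\gamma\eta}\left(\frac1{W(k)}+(1-\gamma)S\right),\tag{1}$$
$$\mu(h<w)\le W(w)\left(\frac1{(1-\gamma)W(k)}+S\right),\tag{2}$$
*where $S=\sum_{j=\max(w,h_0)}^{k-1}1/(p_{j+1}W(j))$.*

As $\gamma\to1$, the right side of (1) tends to $\eta^{-1}W(w)/W(k)$. An advantage in base probabilities therefore compounds over successive objectives. The span of command and the opponent's reinforcement cost only the factor $m/(1-\bar\rho)$, however long the axis is. Moreover, one policy gives these bounds on all axes at once.

### 4.2. Campaigns without Support

For an unsupported template, define the *potential* of axis $x$ by
$$\varphi_x(j)=\sum_{i=1}^j\left(\log\frac{\alpha^1_{x,i}}{1-\alpha^1_{x,i}}-\log\frac{\alpha^2_{x,i}}{1-\alpha^2_{x,i}}\right),\qquad 0\le j\le|x|.$$
Suppose its values are distinct. An integer $v$ is a *$\theta$-peak* if, for every $j$ with $\varphi_x(j)>\varphi_x(v)$, some $i$ between $v$ and $j$ has $\varphi_x(i)<\varphi_x(v)-\theta$. The $0$-peaks are the local maxima, and the only $\infty$-peak is the global maximum.

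The minimizer of $\varphi_x$ between two consecutive $\theta$-peaks is a *watershed*. The watersheds cut $[0,|x|]$ into intervals containing one peak each. If $u_x$ is not a watershed, let $z^\theta_x$ be the peak in its interval.

**Theorem 2.** *Consider an unsupported template under Assumptions 1–3. On each axis, suppose that the values of $\varphi_x$ are distinct, that no two distinct values differ by exactly $\theta$, and that $u_x$ is not a watershed. Then, for every command structure,*
$$\bar V_n=L(z^\theta)+O\!\left(\frac1n+n(1-\gamma_n)\right).$$
*For every sufficiently small fixed $\delta$, the echo policy guarantees this amount to either player, with an error of the same order.*

The outcome $z^\theta$ is computed one axis at a time. It involves neither the command structure, nor reinforcement, nor the losses. On subexponential horizons, the locally dominant player advances to the first sector that his opponent dominates. On exponential horizons, the front also crosses dips of the potential shallower than $\theta$.

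Neither Assumption 2 nor the condition $n(1-\gamma_n)\to0$ can be dropped. With perfect reinforcement and one axis per commander, a player can freeze every unsplit front.

For the horizon, take $m\ge2$ identical one-sector axes with $\alpha^1>\alpha^2$, no reinforcement, and $u=0$. The loss depends only on total depth, which grows at rate $\alpha^1-\alpha^2$ per commander when both sides attack. Conquest thus takes $m$ times longer with one commander than with $m$. The two limit values differ when $n(1-\gamma_n)$ has a positive finite limit.

### 4.3. Campaigns with Support

A *position* is a vector $v\in\prod_x[0,|x|]$ with no coordinate in $\frac12+\mathbb Z$. We define two moves between positions.

- **Advance.** If $v_x<|x|$ and Player 1 dominates $(x,\lfloor v_x\rfloor+1)$ at $[v]$, raise $v_x$ to $\lfloor v_x\rfloor+1$.
- **Retreat.** If $v_x>0$ and Player 2 dominates $(x,\lceil v_x\rceil)$ at $[v]$, lower $v_x$ to $\lceil v_x\rceil-1$.

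Let $\operatorname{adv}(v)$ result from advancing as long as possible, and $\operatorname{ret}(v)$ from retreating as long as possible. Each takes at most as many moves as there are sectors. A *stalemate* is a position admitting neither move. By Assumption 1, it has integer coordinates.

**Proposition 1.** *Under Assumption 1, the maps $\operatorname{adv}$ and $\operatorname{ret}$ are well defined and isotone. For every position $u$, the positions*
$$z^-=\operatorname{adv}(\operatorname{ret}(u)),\qquad z^+=\operatorname{ret}(\operatorname{adv}(u))$$
*are stalemates, and $z^-\le z^+$. The least stalemate is $z^{\min}=\operatorname{adv}(0)$, and the greatest is $z^{\max}=\operatorname{ret}((|x|)_x)$.*

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) For every command structure and all initial states,*
$$L(z^{\max})-o(1)\le\bar V_n\le L(z^{\min})+o(1).$$

*(b) If $\theta=0$ and $u$ is a position, then for every command structure,*
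$$L(z^+)-o(1)\le\bar V_n\le L(z^-)+o(1).$$

*In (a) and (b), the echo policy with sufficiently small fixed $\delta$ guarantees each player his bound.*

*(c) In (b), suppose also that no $u_x$ lies in $\{1,\dots,|x|-1\}$. With one axis per commander, some constant reinforce success probabilities give $\bar V_n\to L(z^+)$, and others give $\bar V_n\to L(z^-)$.*

Part (a) determines the limit whenever the stalemate is unique. Under the hypotheses of (c), with positive losses, we obtain an exact criterion. *The limit exists and is the same for all command structures and reinforce success probabilities if and only if*
$$\operatorname{adv}(\operatorname{ret}(u))=\operatorname{ret}(\operatorname{adv}(u)).$$

When this fails, the campaign is a race in which each side tries to gain support before losing its own. Reinforcement can win the race by buying time. The next example shows that the command structure can win it too.

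**Counterexample 1.** Take two axes with one sector each, unit losses, and all reinforce success probabilities zero. Player 2's base probability is always $0.4$. Player 1's is $0.5$ if he holds most of the other axis, and $0.1$ otherwise. Let $u=(1,0)$ and $\theta=0$, so that $z^-=(0,0)$ and $z^+=(1,1)$.

With one commander per side, $\bar V_n\to0$ and Player 1 wins everything. With two commanders per side, $\bar V_n\to2$ and he loses everything. Appendix A verifies both claims. $\triangle$

## 5. Case Study

We apply Theorem 2 to one axis of an unsupported template. Its three sectors have unit losses, and Player 2 initially holds all of them. The axis may share its commander with any fixed number of others.

| Sector $j$ | $\alpha^1$ | $\alpha^2$ | $e^{\varphi(j)}$ |
|---|---|---|---|
| 1 (coast) | 0.5 | 0.25 | 3 |
| 2 (mountains) | 0.2 | 0.5 | 3/4 |
| 3 (plain) | 0.5 | 0.1 | 27/4 |

We leave aside the finitely many exponents that Theorem 2 excludes. For $\theta<\log4$, the peaks are 1 and 3, with a watershed at 2. Player 1 takes the coast and stops, so the axis contributes 2 to the limit value. For $\theta>\log4$, the only peak is 3. He crosses the mountains and the contribution is 0.

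Now compare three investments for Player 1. Raising his reinforce success probability to $0.99$ leaves these limits unchanged. So does a reorganization that gives the axis its own commander on each side. Training that lowers $\alpha^2$ in the mountains to $0.15$ makes the potential increasing, and wins the whole axis already on superlinear polynomial horizons.

## 6. Conclusion

In a generic long campaign on deep, unsupported axes, the base attack probabilities and the horizon exponent determine the outcome from a given start. A commander who mostly answers the last attack does asymptotically as well as an equilibrium planner. With support and a subexponential horizon, command structure and reinforcement can matter only when the order of advances and retreats matters.

Our results concern values and guarantees, and do not describe the trajectories of every equilibrium. We also leave open the exact limit for a given command structure when $z^-\ne z^+$, and the limit on exponential horizons for supported campaigns with several stalemates.

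## References

Hammond, A. 2022. On the trail of lost pennies: player-funded tug-of-war on the integers. arXiv:2209.07451.

Hanner, O. 1959. Mean play of sums of positional games. *Pacific J. Math.* 9, 81–99.

Harris, C., and Vickers, J. 1987. Racing with uncertainty. *Rev. Econom. Stud.* 54, 1–21.

McCarthy, J. E., Dahan, M., and White, C. C. 2024. Dynamic operational planning in warfare: A stochastic game approach to military campaigns. arXiv:2403.00607.

Milnor, J. 1953. Sums of positional games. *Contributions to the Theory of Games II*, 291–301.

Neveu, J., and Pitman, J. 1989. Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités XXIII*, 239–247.

Paarporn, K., and Marden, J. R. 2026. Move over, Prisoner's Dilemma: Colonel Blotto has arrived. arXiv:2603.25979.

Peres, Y., Schramm, O., Sheffield, S., and Wilson, D. B. 2009. Tug-of-war and the infinity Laplacian. *J. Amer. Math. Soc.* 22, 167–210.

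Shapley, L. S. 1953. Stochastic games. *Proc. Natl. Acad. Sci.* 39, 1095–1100.

Sinai, Ya. G. 1982. The limiting behavior of a one-dimensional random walk in a random medium. *Theory Probab. Appl.* 27, 256–268.

Slavík, A., and Švígler, V. 2026. Optimal allocation in combat models with multiple battlefields. arXiv:2610.03336.

Tarski, A. 1955. A lattice-theoretical fixpoint theorem and its applications. *Pacific J. Math.* 5, 285–309.

Tassiulas, L., and Ephremides, A. 1992. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control* 37, 1936–1948.

## Appendix A. Proofs of Statements

We prove Player 1's guarantees. Reversing every axis and exchanging the players gives those of Player 2. This operation preserves peaks and watersheds, and exchanges advances with retreats. Positive constants $C,c$ do not depend on $n$ or on the opponent's strategy.

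### A.1. The Drift Estimate

Fix an axis $x$ with $N$ objectives, and let $h_t$ be its depth at stage $t$. Let $f\ge0$ be nonincreasing on $\{0,\dots,N\}$. Set $f(N+1)=f(N)$ and $p_{N+1}=0$, and define
$$\Delta_j=f(j-1)-f(j),\qquad g(h)=f(h)-p_{h+1}\Delta_{h+1},$$
$$\kappa(f)=\max_{1\le j\le N}\big(b_j(1-p_j)\Delta_j-(1-b_j)p_{j+1}\Delta_{j+1}\big)^+ .$$
Let $Y_t=g(h_t)$ if Player 1's commander remembers $x$ at stage $t$, and $Y_t=f(h_t)$ otherwise. Thus $Y_t$ credits him with the reply he is about to make. We always have
$$f(h_t+1)\le Y_t\le f(h_t),\qquad |Y_{t+1}-Y_t|\le2\max_j\Delta_j.\tag{3}$$

**Lemma 1.** *Suppose the commander responsible for $x$ follows the echo policy, and $\eta$ is as in Theorem 1. If $(a,b)$ is valid at $s_t$, then, given the history $\mathcal F_t$,*
$$\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\le\kappa(f)-\eta\,p_{h_t+1}\Delta_{h_t+1}.$$

*Proof.* For $1\le j\le N$,
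$$g(j-1)-g(j)=(1-p_j)\Delta_j+p_{j+1}\Delta_{j+1}\ge\delta\Delta_j.\tag{4}$$
Consequently,
$$g(j)+b_j\big(g(j-1)-g(j)\big)\le f(j)+\kappa(f).\tag{5}$$

Write $h=h_t$, and let $I$ indicate that $x$ is remembered. Condition also on Player 2's orders, which are independent of Player 1's current draw. Player 1 selects $x$ with probability $\delta/m+(1-\delta)I$. If $h=N$, then $\xi^1=0$, and the terms containing $\Delta_{h+1}$ below are zero.

*Case 1: the opposing commander attacks another axis.* He cannot also reinforce $x$. Hence $Y_{t+1}=f(h+\xi^1)$, and
$$\mathbb E f(h+\xi^1)\le f(h)-\Big(\frac\delta m+(1-\delta)I\Big)a_{h+1}\Delta_{h+1}=Y_t-\frac\delta m a_{h+1}\Delta_{h+1}.\tag{6}$$

*Case 2: he attacks $x$.* Now $Y_{t+1}=g(h+\xi^1-\xi^2)$. Since Player 1 does not reinforce, $\xi^1$ and $\xi^2$ are independent. Validity gives $\mathbb P(\xi^2=1)\le b_j$ for each possible value $j$ of $h+\xi^1$. By (4) and (5),
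$$\mathbb E Y_{t+1}\le\mathbb E f(h+\xi^1)+\kappa(f).$$
Inequality (6) applies again.

*Case 3: he does not attack.* The memory is unchanged and $\xi^2=0$. If $I=0$, Player 1 succeeds on $x$ with probability at least $(\delta/m)(1-\bar\rho)a_{h+1}$, and success lowers $Y$ by $\Delta_{h+1}$. If $I=1$, he succeeds with probability at least $(1-\bar\rho)a_{h+1}/m$, and success lowers $Y$ by at least $\delta\Delta_{h+1}$, by (4).

In every case the drift is at most $\kappa(f)-\eta a_{h+1}\Delta_{h+1}$. Since $a_{h+1}\ge p_{h+1}$, the lemma follows. $\square$

We will also use the identity
$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb EY_t=Y_0+\sum_{t\ge0}\gamma^{t+1}\,\mathbb E[Y_{t+1}-Y_t].\tag{7}$$

**Proof of Theorem 1.** Let $f_{w,k}$ vanish at $N$, with increments
$$\Delta_j=\frac1{p_jW(j-1)}\quad\text{for }w<j\le k,$$
and $\Delta_j=0$ otherwise. For $w<j\le k$, we have $b_j(1-p_j)\Delta_j=(1-b_j)/W(j)$. For $w\le j<k$, we have $p_{j+1}\Delta_{j+1}=1/W(j)$. The expression defining $\kappa$ can therefore be positive only at $j=k$, and $\kappa(f_{w,k})\le1/W(k)$.

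Also $Y_0\le f_{w,k}(h_0)=S$. By (3), $Y_t\ge f_{w,k}(w)\ge1/W(w)$ whenever $h_t<w$. Lemma 1 and (7) now give
$$\frac{\mu(h<w)}{W(w)}+\frac{\gamma\eta}{1-\gamma}\,\frac{\mu(h=w)}{W(w)}\le S+\frac1{(1-\gamma)W(k)}.$$
Dropping either term on the left proves (1) and (2). $\square$

### A.2. Campaigns without Support

We first choose valid numbers for an axis $x$ of $\Gamma_n$. Given an integer vector $z$, evaluate the base probabilities at $z$. Let $a_j$ be the least of Player 1's probabilities on objectives $j-1,j$. Let $b_j$ be the greatest of Player 2's probabilities on objectives $j-1,j,j+1$. Indices outside the axis are ignored.

By Assumption 1, these *local bounds at $z$* are valid whenever $[h(s)/n]\ge z$. In an unsupported template they are valid everywhere. Except at $2|x|$ indices or fewer, they equal the probabilities of the sector containing objective $j$.

Since Player 1 holds the first $h_x-1$ objectives of each axis, every integer vector $z$ satisfies
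$$L(s)\le L(z)+\frac Cn\sum_x\big((nz_x-h_x(s))^++1\big).\tag{8}$$

**Proof of Theorem 2.** Fix an axis, and write $\varphi=\varphi_x$ and $v=z^\theta_x$. By (8), it suffices to show that the echo policy gives
$$\mathbb E_\mu(nv-h)^+\le C\big(1+n^2(1-\gamma_n)\big).\tag{9}$$
We may assume $v>0$. Let $w$ be the watershed immediately to the left of $v$, or $0$ if there is none. For integers $i,j$, we claim:

- (P1) $\varphi(i)-\varphi(j)<\theta$ whenever $w\le i<j\le v$.
- (P2) $\varphi(i)<\varphi(v)$ whenever $w\le i<v$.
- (P3) If $w>0$, then $u_x>w$, $\varphi(w)<\varphi(v)-\theta$, and $\varphi(w)<\varphi(j)$ for $w<j\le v$.

For (P3), apply the definition of a peak to the lower of the two peaks adjacent to $w$. The other two statements follow from the definitions of $v$ and $w$.

If (P1) fails, genericity gives $\varphi(i)-\varphi(j)>\theta$. Let $q$ maximize $\varphi$ on $\{w,\dots,j\}$, so that $\varphi(j)<\varphi(q)-\theta$. A point higher than $q$ lies to the right of $j$ or to the left of $w$. In the latter case $w>0$ and $\varphi(w)\le\varphi(j)$. In either case, $q$ is separated from the higher point by a drop exceeding $\theta$. Thus $q$ is a peak in $[w,v)$, a contradiction.

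If (P2) fails, then $\varphi(i)>\varphi(v)$. Since $v$ is a peak, some $j$ between $i$ and $v$ has $\varphi(j)<\varphi(v)-\theta$. This contradicts (P1).

Let $\psi$ be the potential obtained by replacing $\alpha^1$ with $(1-\delta)\alpha^1$, interpolated linearly. The inequalities above are strict and finite in number, so they hold for $\psi$ when $\delta$ is small. The local bounds give
$$\log W(h)=n\psi(h/n)+O(1),$$
uniformly in $h$. For $nw\le h<nv$, inequality (1) with $k=nv$ yields
$$\mu(h_x=h)\le Ce^{n(\psi(h/n)-\psi(v))}+C(1-\gamma_n)\sum_{j=h}^{nv-1}e^{n(\psi(h/n)-\psi(j/n))}.$$

By (P2) and linear interpolation, $\psi(v)-\psi(y)\ge c(v-y)$ on $[w,v]$. The first term is therefore at most $Ce^{-c(nv-h)}$.

If $\theta=0$, then (P1) makes the slopes of $\psi$ positive on $[w,v]$, and the second term is at most $C(1-\gamma_n)$. If $\theta>0$, consider the maximum $D$ of $\psi(y)-\psi(y')$ over $w\le y\le y'\le v$. It is attained at integers, so $D<\theta$. The second term is then at most $Cn(1-\gamma_n)e^{nD}\le Ce^{-cn}$.

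Multiplying by $nv-h$ and summing bounds the contribution of $nw\le h<nv$ as required in (9).

Finally, suppose $w>0$. Inequality (2) gives
$$\mu(h_x<nw)\le\frac{Ce^{n(\psi(w)-\psi(v))}}{1-\gamma_n}+C\sum_{j=\max(nw,h_0)}^{nv-1}e^{n(\psi(w)-\psi(j/n))}.$$
Since $h_0/n\to u_x>w$, both terms are exponentially small by (P3). This proves (9). $\square$

### A.3. Campaigns with Support

**Proof of Proposition 1.** Suppose $y\ge v$ admits no advance, and $v'$ results from an advance of $v$ on axis $x$. If $y_x<v'_x$, then $\lfloor y_x\rfloor=\lfloor v_x\rfloor$ and $[y]\ge[v]$. The same advance would then be possible at $y$. Hence $v'\le y$.

It follows that $\operatorname{adv}(v)$ is the least position above $v$ admitting no advance. It is therefore well defined and isotone. Symmetrically, $\operatorname{ret}(v)$ is the greatest position below $v$ admitting no retreat.

If a position admits no retreat, this remains true after an advance. Indeed, Player 1 dominates the sector just gained, and his support on other axes has not decreased. Thus $z^-$ and $\operatorname{adv}(0)$ are stalemates, and symmetrically so are $z^+$ and $\operatorname{ret}((|x|)_x)$.

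Since $z^-\le\operatorname{adv}(u)$ and $z^-$ admits no retreat, $z^-\le z^+$. The extremal properties of the closures give the last assertion. $\square$

From now on, $\delta$ is small enough that $(1-\delta)\alpha^i>\alpha^{-i}$ wherever $\alpha^i>\alpha^{-i}$.

**Lemma 2.** *Let $y$ be a position and $0\le w<k\le n|x|$. Suppose Player 1 dominates, at $[y]$, every sector containing one of the objectives $w+1,\dots,k$ of axis $x$. Let his commander for $x$ follow the echo policy.*

*(i) Let $\tau$ be the first stage at which $h_x<w$ or $[h/n]\not\ge[y]$. If the initial depth is at least $k$, then*
$$\mathbb P\big(\tau\le t,\ h_x(s_\tau)<w\big)\le Ct\,e^{-c(k-w)}.$$

*(ii) For $w\le r<k$, there is a process with $0\le Y_t\le Cn$ and $|Y_{t+1}-Y_t|\le C$ such that, whenever $[h(s_t)/n]\ge[y]$,*
$$\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\le Ce^{-c(k-r)}-\eta\,\mathbf 1_{\{w\le h_x(s_t)\le r\}}.$$

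*Proof.* Use the local bounds at $[y]$. For $w<j\le k$, the ratios $W(j)/W(j-1)$ exceed a constant greater than one, except at boundedly many indices, where they are bounded below. Hence
$$W(i)/W(j)\le Ce^{-c(j-i)}\qquad(w\le i\le j\le k).\tag{10}$$

For (i), take $f=f_{w,k}$. Then $Y_0=0$, and Lemma 1 gives $\mathbb EY_{t\wedge\tau}\le t/W(k)$. On the event in question, $Y_\tau\ge1/W(w)$. Now apply (10).

For (ii), take $f=\sum_{i=w}^rW(i)f_{i,k}$. Its nonzero increments satisfy
$$p_j\Delta_j=\sum_{i=w}^{\min(r,j-1)}\frac{W(i)}{W(j-1)}\qquad(w<j\le k).$$
This is at most $C$ by (10), and at least 1 when $j-1\le r$. Since $\kappa$ is sublinear,
$$\kappa(f)\le\sum_{i=w}^r W(i)/W(k)\le Ce^{-c(k-r)}.$$
Lemma 1 and (3) complete the proof. $\square$

Call $\sigma\in(0,1/8)$ a *margin* for a position $v$ if $[v_x-4\sigma,v_x]$ contains no multiple of $1/2$ whenever $v_x$ is not an integer. A margin for $v$ remains a margin after advances. Define
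$$G_v=\{s:\ h_x(s)\ge n(v_x-3\sigma)\text{ for all }x\}.$$
On $G_v$, we have $[h(s)/n]\ge[v]$.

**Lemma 3.** *Let $v$ admit no retreat and have margin $\sigma$. Suppose $\theta=0$ or $v=0$. If initially $h_x\ge n(v_x-\sigma)$ for all $x$, then the echo policy guarantees*
$$\mathbb E_\mu[L]\le L(\operatorname{adv}(v))+o(1),$$
*uniformly over these initial states and over Player 2's strategies.*

*Proof.* We first show that $\mu(G_v^c)\to0$. This is trivial for $v=0$. Otherwise, apply Lemma 2(i) to each axis with $v_x>0$, taking
$$w=\lceil n(v_x-3\sigma)\rceil,\qquad k=\lfloor n(v_x-\sigma)\rfloor.$$
The objectives concerned lie in sector $\lceil v_x\rceil$, which Player 1 dominates because $v$ admits no retreat. The probability of leaving $G_v$ by stage $t$ is thus at most $Cte^{-cn}$. Since $\theta=0$,
$$\mu(G_v^c)\le Ce^{-cn}/(1-\gamma_n)\to0.$$

Now follow a sequence of advances from $v$ to $\operatorname{adv}(v)$. Suppose $\mu(G_y^c)\to0$, and the next advance takes $y$ to $y'$ on axis $x$. For a small $\varepsilon>0$, put
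$$w=\max\big(0,\lceil n(y_x-3\sigma)\rceil\big),\qquad r=\lfloor n(y'_x-\varepsilon)\rfloor,\qquad k=ny'_x.\tag{11}$$
The position $y$ admits no retreat, so Player 1 dominates every sector required by Lemma 2(ii). Outside $G_y$, the drift of $Y_t$ is at most $C$. Substituting into (7) gives
$$\gamma_n\eta\,\mu\big(G_y\cap\{h_x\le r\}\big)\le Cn(1-\gamma_n)+Ce^{-c\varepsilon n}+C\mu(G_y^c)\longrightarrow0.$$
Thus $\mu(h_x\le r)\to0$. Taking $\varepsilon\le\sigma$ proves $\mu(G_{y'}^c)\to0$, and completes the induction.

At $y=\operatorname{adv}(v)$, repeat this estimate with $y'=y$ on every axis with $y_x>0$. It shows that $\mu(h_x\le n(y_x-\varepsilon))\to0$ for every $\varepsilon>0$. Inequality (8) finishes the proof. $\square$

**Proof of Theorem 3.** For (a), apply Lemma 3 with $v=0$. For (b), apply it with $v=\operatorname{ret}(u)$.

For (c), give each axis its own commander, and set $\rho^1=1-\zeta$ and $\rho^2=0$, with $\zeta>0$ to be chosen. For small $\zeta$, we have $\alpha^1+\zeta\alpha^2\le1$, so this choice also satisfies the defender-advantage assumption of McCarthy et al. (2024).

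Let $u=y^0,\dots,y^K=\operatorname{adv}(u)$ be a sequence of advances. Take a margin $\sigma$ for $u$, and put $\varepsilon=\sigma/(K+1)$. Player 1 plays $K$ phases. In the phase for an advance from $y$ to $y'$ on axis $x$, he attacks on $x$ until $h_x>r$, with $w,r,k$ as in (11). On a one-axis command, this is the echo policy. On every other axis he reinforces Player 2's target whenever he can reach it, and otherwise waits.

We show by induction that, with probability $1-o(1)$, after $i$ phases
$$h_x\ge n\big(y^i_x-(i+1)\varepsilon\big)\quad\text{for all }x,\tag{12}$$
and each phase has lasted at most $Mn$ stages. The constant $M$ will not depend on $\zeta$. For $i=0$, inequality (12) holds for large $n$.

Consider the next phase. Lemma 2 applies to the active axis. Indeed, if $y_x$ is zero or is not an integer, only the sector of the current advance is involved. If $y_x$ is a positive integer, the hypothesis on $u$ implies that it was reached by an earlier advance. Player 1 then dominates the preceding sector too.

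While the state is in $G_y$ and $h_x\le r$, the process of Lemma 2(ii) has drift at most $-\eta/2$ for large $n$. Here $\eta=\delta$, because $m=1$ and $\rho^2=0$. The process starts below $Cn$, stays nonnegative, and has bounded increments. By the Azuma–Hoeffding inequality, for some $M$ independent of $\zeta$, the phase ends or the state leaves $G_y$ within $Mn$ stages, with probability $1-o(1)$.

An inactive axis loses at most one objective while its front is split. No new split can form there, because Player 1 does not attack. Otherwise, it loses an objective with probability at most $\zeta$ per stage. Choose $\zeta$ with $2\zeta M<\varepsilon$. With probability $1-o(1)$, each inactive axis then loses at most $\varepsilon n$ objectives during these $Mn$ stages.

The inactive axes therefore do not cause an exit from $G_y$. Nor does the active axis, with probability $1-o(1)$, by Lemma 2(i) with $k=\lfloor n(y_x-\sigma)\rfloor$ when $y_x>0$. This proves (12) for the next phase.

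After $O(n)$ stages, Player 1 has
$$h_x\ge n(\operatorname{adv}(u)_x-\sigma)\ge n(z_x^+-\sigma)\quad\text{for all }x,$$
with probability $1-o(1)$. These stages have discounted weight $o(1)$. He then switches to the echo policy, and Lemma 3 with $v=z^+$ gives $\bar V_n\le L(z^+)+o(1)$. Part (b) supplies the reverse inequality. Exchanging the players gives the limit $L(z^-)$. $\square$

**Verification of Counterexample 1.** Call the axes $x$ and $y$, with initial depths $n-o(n)$ and $o(n)$. By the Azuma–Hoeffding inequality, the estimates below hold with probability $1-o(1)$, uniformly over the first $6n$ stages.

*One commander per side.* Player 1 attacks $y$ until $h_y\ge0.55n$. While $h_x>n/2$, he succeeds with probability $0.5$ per stage, and Player 2 succeeds with probability at most $0.4$. Hence
$$h_x+h_y\ge n+0.1t-o(n),\qquad h_y\le0.5t+o(n).$$
These imply $h_x\ge n-0.8h_y-o(n)\ge0.56n-o(n)$, so the condition $h_x>n/2$ persists. The first inequality also forces $h_y$ to reach $0.55n$ before stage $6n$. Lemma 3 with $v=(0.55,0.55)$ now gives $\bar V_n\to0$.

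*Two commanders per side.* Player 2 attacks on both axes for $2n$ stages, whenever he has a target. While $h_y>0$, its drift is at most $0.1$. Summing from the start, or from its last visit to zero, gives $h_y\le0.2n+o(n)$ throughout.

Player 1's base probability on $x$ therefore stays at $0.1$, and $h_x$ has drift at most $-0.3$ while positive. At stage $2n$, we have $h_x\le0.4n+o(n)$. The position $(0.45,0.45)$ admits no advance and retreats to $(0,0)$. Player 2's version of Lemma 3 gives $\bar V_n\to2$. $\square$
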